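\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate,cite,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}
\def\bpsi{\boldsymbol{\psi}}
\def\bphi{\boldsymbol{\phi}}
\def\bxi{\boldsymbol{\xi}}
\def\bzeta{\boldsymbol{\zeta}}
\def\bnu{\boldsymbol{\nu}}
\def\beps{\boldsymbol{\epsilon}}
\def\bPi{\boldsymbol{\Pi}}
\def\bOm{\boldsymbol{\Omega}}
\def\bGa{\boldsymbol{\Gamma}}
\def\bSig{\boldsymbol{\Sigma}}
\def\cD{\mathcal{D}}
\def\cY{\mathcal{Y}}
\def\MI{\mathsf{I}}
\def\En{\mathsf{H}}
\def\msg{\mathsf{m}}
\def\De{D_{\mathrm{ent}}}
\def\Dc{D_{\mathrm{cod}}}
\def\Dl{D_{\mathrm{lin}}}

\begin{document}
\title{The Exact Worst-Case Price of Transmitting Entries in Distributed Kalman Filtering}
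\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial diffusion Kalman filters save communication by transmitting a few entries of a state estimate. In this paper we determine how much accuracy such messages can lose against the best coded or linearly compressed ones. We consider linear Gaussian models, an arbitrary network with one designated receiver, and offline schedules in which each node sends on average $L$ unquantized entries per iteration. Error is measured in excess of the optimum under unlimited communication. Against any strategy that delivers $R$ nats per iteration to the receiver, entries lose at most a factor $e^{2R/L}$. For every ratio $R/L$ this constant is the best possible, even for stable time-invariant models. Against linear strategies that give the receiver $r<L$ scalars per iteration about a nonexpansive system of dimension $M$, the worst-case factor is $(M/r)^{(1+o(1))r/(L-r)}$. This holds as $M/r\to\infty$, with $L/r$ bounded away from one and of order at most $\ln(M/r)$. The worst cases have prescribed ratios but large $R$, $r$ and $L$. A deterministic threshold rule attains both upper bounds.
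\end{abstract}

\section{Introduction}
We study a network of sensors that observe a linear dynamic system and can afford to transmit only a few numbers per iteration. The question is which numbers they should send, and how much is lost by making the simplest choice.

Decentralized forms of the Kalman filter go back at least to \cite{speyer}, and the diffusion form \cite{cs} has neighbors exchange whole state estimates. Three ways to shorten the messages have been pursued: quantization \cite{soi}, projection on a few directions \cite{sayin,chouv}, and transmission of selected entries \cite{arab,pdkf,jeon}. The last needs no encoder, and it needs no addressing if the selection is agreed in advance. Vahidpour \emph{et al.} \cite{pdkf} used it in their partial diffusion Kalman filter (PDKF), where each node sends $L$ of its $M$ entries. From an expression for the mean-square deviation (MSD) and from simulations, they concluded that the trade-off between communication and accuracy is very favorable. Their comparison is with full diffusion. It does not say whether a small budget could be spent far better on other messages.

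The limits of coded messages are the subject of sequential rate-distortion theory \cite{tsm,tanaka}, which has been extended to several sensors and to side information \cite{kh,ltk}. These works do not treat selected entries. For a single Gaussian vector, the comparison between entries and projections is the column subset selection problem: some $L\ge r$ entries are within a factor $(L+1)/(L+1-r)$ of the best $r$ projections \cite{drvw,gs}, and nearly as good entries can be found cheaply \cite{rpc}. Li and Siegel \cite{ls} bound the error of greedy selection from a fixed compact set by entropy numbers, a deterministic counterpart of coding. These results are static. A filter must be accurate at every iteration while its earlier errors persist, and we show that this changes the answer.

In this paper we fix one receiving node and measure its MSD in excess of the optimum under unlimited communication. Let $\De(L)$, $\Dc(R)$ and $\Dl(r)$ be the least time-averaged excess with, per iteration, an average of $L$ entries sent by each node, $R$ nats reaching the receiver, or $r$ linear scalars reaching the receiver. For linear Gaussian models our contributions are the following.
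\begin{enumerate}[(i)]
\item For every network and every system, stable or not,
\[
\De(L)\le e^{2R/L}\Dc(R).
\]
Thus $L$ entries lose at most about $6.02B/L$ dB against any $B$-bit strategy, whatever $M$ and the number of nodes (Theorem~\ref{t1}).
\item We bound $\De(L)/\Dl(r)$ for every $L>r$ (Theorem~\ref{t2}).
\item The constant in (i) is the best possible for every ratio $R/L$. For nonexpansive systems the logarithm of the worst ratio in (ii) is asymptotic to $\frac{r}{L-r}\ln\frac Mr$, in the range of Theorem~\ref{t3}. In particular, $2r$ entries can lose a factor $(M/r)^{1+o(1)}$, whereas in the static problem they lose less than a factor two.
\item Under a small-gain condition, a version of (i) holds inside the diffusion recursion, for all nodes at once (Proposition~\ref{p1}).
\end{enumerate}
As in \cite{pdkf}, entries are real numbers and their selection does not depend on the data. Unlike there, our schedules are designed from the whole model, and $L$ is an average over time.

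Section II describes the model and the algorithm. Section III derives the upper bounds, Section IV constructs the worst cases, and Section V concludes.

\textit{Notation}: Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\m A_S$ for the rows of $\m A$ with indices in $S$, and $a^n$ for a sequence $(a_1,\ldots,a_n)$. Entropy $\En$ and mutual information $\MI$ are in nats.

\section{Algorithm Description}
\subsection{Data Model}
For $i\ge1$, the state $\m x_i\in\mathbb R^M$ and the measurement of node $l\in\{1,\ldots,N\}$ obey
\begin{equation}
\m x_i=\m F\m x_{i-1}+\m n_i,\qquad \m y_{l,i}=\m H_l\m x_i+\m v_{l,i}.
\end{equation}
\begin{assumption}\label{a1}
The vectors $\m x_0$, $\m n_i$ and $\m v_{l,i}$ are independent, zero-mean and Gaussian, with covariances $\m P_0$, $\m Q$ and $\m R_l$. The communication graph has a directed path from every node to a designated node, called the sink.
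\end{assumption}

In each iteration a node measures, transmits once, and then uses what it has received. If $d_l$ is the distance from node $l$ to the sink, the measurements that can influence the sink at time $i$ are
\[
\cY_i=\{\m y_{l,j}:\ j\le i-\max(d_l-1,0)\}.
\]
With unlimited communication its best estimate is $\bpsi_i=\E[\m x_i|\cY_i]$. Any estimate $\m z_i$ computed from $\cY_i$ and independent randomness satisfies
\begin{equation}
\E\|\m x_i-\m z_i\|^2=\E\|\m x_i-\bpsi_i\|^2+\E\|\bpsi_i-\m z_i\|^2 .
\end{equation}
The last term is the \emph{excess} at time $i$. The \emph{average excess} is $\limsup_n n^{-1}\sum_{i\le n}\E\|\bpsi_i-\m z_i\|^2$.

\subsection{Algorithm Derivation}
As in \cite{speyer}, linearity splits the optimal estimate into local parts, $\bpsi_i=\sum_l\bxi_{l,i}$. Node $l$ obtains $\bxi_{l,i}$ by running the Kalman filter for $\bpsi_i$ with all other nodes' measurements set to zero.

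A \emph{schedule} is a sequence of sets $S_i\subseteq\{1,\ldots,M\}$ known to all nodes. It may be random but is independent of the signals. Fix a shortest-path tree directed to the sink. At iteration $i-d_l+1$, each node $l$ other than the sink adds the entries $S_i$ of $\bxi_{l,i}$ to those sent by its children one iteration earlier, and transmits the sums. At time $i$ the sink adds its own part and obtains exactly the entries $S_i$ of $\bpsi_i$. It outputs
\begin{equation}\label{out}
\hat{\m x}_i=\E[\m x_i|\cD_i]=\E[\bpsi_i|\cD_i],
\end{equation}
where $\cD_i$ consists of these entries and its own measurements up to time $i$.

We define $\De(L)$ as the infimum of the average excess of \eqref{out} over schedules with $\limsup_n n^{-1}\E\sum_{i\le n}|S_i|\le L$. If the network consists of one sensor and a sink without measurements, the sensor sends entries of its own Kalman estimate, as in the PDKF, and the sink uses them optimally.

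\subsection{Entry Selection Method}
Algorithm~\ref{alg} takes tolerances $b_{i,j}\ge0$, a factor $\lambda>1$ and initial sets $A_i$. Gaussian conditional variances do not depend on the observed values, so it runs offline and returns a deterministic schedule. A selected entry has conditional variance zero, so the inner loop stops. On exit,
\begin{equation}\label{exit}
\E\|\bpsi_i-\hat{\m x}_i\|^2\le\lambda\sum_jb_{i,j}.
\end{equation}
It remains to count the selected entries.

\begin{algorithm}[t]
\caption{Threshold entry selection}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $\cD\leftarrow\emptyset$
\For{$i=1,2,\ldots$}
\State $S_i\leftarrow A_i$
\State Add the sink's measurement and $(\bpsi_i)_{A_i}$ to $\cD$
\While{some $j$ has $\Var(\psi_{i,j}|\cD)>\lambda b_{i,j}$}
\State Add $j$ to $S_i$ and $\psi_{i,j}$ to $\cD$
\EndWhile
\State $\cD_i\leftarrow\cD$
\EndFor
\end{algorithmic}
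\end{algorithm}

\section{Performance Analysis}
\subsection{Competing Strategies}
In a \emph{coded strategy} of rate $R$, the sink receives at time $i$ a discrete message $\msg_i$. It may be any function of $\cY_i$ and independent randomness, subject to $\limsup_n\En(\msg^n)/n\le R$. The estimate $\m z_i$ is any function of $\msg^i$ and the sink's measurements up to time $i$. Processing and traffic elsewhere in the network are unrestricted. A shared dither is also allowed, in which case entropies and informations below are conditioned on it.

In a \emph{linear strategy} of dimension $r$, $1\le r\le M$, the sink obtains at time $i$ a prescribed set of $r$ linear functions of $\cY_i$, and it estimates $\m x_i$ from all those obtained so far. Its own measurements count toward $r$ if it uses them.

The infima of the average excess over these two classes are $\Dc(R)$ and $\Dl(r)$.

We count entries by the information they carry. Related determinant arguments appear in \cite{srinivas,cmp,ls}. Let a scalar $a$ and data $\cD$ be jointly Gaussian with $\Var(a|\cD)>\lambda b$. Suppose that some function of $(\msg,\cD)$ approximates $a$ with mean-square error at most $b$, where $\msg$ is any random element. The Gaussian law maximizes entropy at a given second moment \cite{ct}, so
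\begin{equation}\label{info}
\MI(a;\msg|\cD)\ge\tfrac12\ln\frac{\Var(a|\cD)}{b}\ge\tfrac12\ln\lambda .
\end{equation}

\subsection{Comparison With Coded Strategies}
Fix a coded strategy and run Algorithm~\ref{alg} with $A_i=\emptyset$ and $b_{i,j}=\E(\psi_{i,j}-z_{i,j})^2$. Expand $\MI(\cD_n;\msg^n)$ by the chain rule, in the order in which the data were added. The terms of the sink's measurements are nonnegative. When $\psi_{i,j}$ is added, $z_{i,j}$ is a function of $\msg^n$ and the current data, so \eqref{info} applies to its term. Hence
\begin{equation}\label{count}
\tfrac12\ln\lambda\sum_{i\le n}|S_i|\le\MI(\cD_n;\msg^n)\le\En(\msg^n).
\end{equation}
With $\lambda=e^{2R/L}$, the schedule uses at most $L$ entries on average. Together with \eqref{exit}, this proves the following.

\begin{thm}\label{t1}
Let Assumption~\ref{a1} hold and let $R,L>0$. For every coded strategy of rate $R$ there is a deterministic schedule, with at most $L$ entries on average, whose excess at every time is at most $e^{2R/L}$ times that of the strategy. In particular,
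\[
\De(L)\le e^{2R/L}\Dc(R).
\]
\end{thm}

\begin{remark}
Omit the sink's measurements from $\cD$ and take $\msg_i=\m z_i$. The middle term of \eqref{count} is then at most $\MI(\bpsi^n;\m z^n)$. So the bound also holds against every noncausal reproduction of $\bpsi$ with information rate $R$, the benchmark of Shannon's rate-distortion theory.
\end{remark}

\subsection{Comparison With Linear Strategies}
A real scalar can carry infinite information, so \eqref{count} is of no use here. We replace it by a potential that sees the competing estimate only at a finite resolution.

Fix a linear strategy with average excess below $D$. We may assume that $\m z_i$ is the conditional mean of $\m x_i$ given the scalars received. Then $\m z_0=\m 0$, and $\m z_i-\m F\m z_{i-1}$ is linear in $r$ innovations. Hence there is an orthogonal matrix $[\m V_i\ \m E_i]$, where $\m V_i$ has $r$ columns, such that
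\begin{equation}\label{pred}
\m E_i^T\m z_i=\m E_i^T\m F\m z_{i-1}.
\end{equation}
Choose any $\bOm\succeq\m I$, put $\tilde{\m F}=\bOm^{-1/2}\m F\bOm^{1/2}$, and define from its singular values
\begin{equation}\label{hdef}
h=\sum_j\max\{\ln\sigma_j(\tilde{\m F}),0\}.
\end{equation}
Let $\m B$ be $\tilde{\m F}^T\tilde{\m F}$ with all eigenvalues below one raised to one. For $\m C\succeq\m 0$,
\begin{align}
\det(\m I+\tilde{\m F}\m C\tilde{\m F}^T)&\le\det\m B\,\det(\m B^{-1}+\m C)\nonumber\\
&\le e^{2h}\det(\m I+\m C).\label{expand}
\end{align}
For $s>0$ let $\m u_i=\m z_i+\beps_i$, where $\beps_i\sim\mathcal N(\m 0,s\bOm)$ is independent of everything else. Set $b_{i,j}=\E(\psi_{i,j}-u_{i,j})^2$, $B_i=\sum_jb_{i,j}$ and
\[
\Phi_i(\cD)=\ln\det\Cov(\m u_i|\cD)-\ln\det(s\bOm)\ge0 .
\]
This potential does not increase when data are added.

We first choose the initial set, and omit the index $i$ on vectors and matrices. Summing over sets of size $r$, we have $\sum_A(\det\m V_A)^2=1$ by the Cauchy--Binet formula, and $\sum_A\prod_{j\in A}b_{i,j}\le B_i^r/r!$. So there is a set $A=A_i$ of size $r$ with
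\[
(\det\m V_A)^{-2}\prod_{j\in A}b_{i,j}\le(eB_i/r)^r .
\]
Let $\cD$ be the data just after these entries are added. Since $\m u_A=\m V_A\m V^T\m u+\m E_A\m E^T\m u$, the vector $\m V^T\m u$ differs from $\m V_A^{-1}(\m u-\bpsi)_A$ by a function of $(\m E^T\m u,\cD)$. Hadamard's inequality gives
\begin{equation}\label{had}
\det\Cov(\m V^T\m u|\m E^T\m u,\cD)\le(eB_i/r)^r.
\end{equation}
Now split the potential as
\begin{align*}
\Phi_i(\cD)={}&\ln\frac{\det\Cov(\m E^T\m u|\cD)}{\det\Cov(\m E^T\beps)}\\
&+\ln\frac{\det\Cov(\m V^T\m u|\m E^T\m u,\cD)}{\det\Cov(\m V^T\beps|\m E^T\beps)}.
\end{align*}
By \eqref{pred}, the first term is $2\MI(\m z_{i-1};\m E^T(\m F\m z_{i-1}+\beps)|\cD)$. Removing $\m E^T$ can only increase it, and \eqref{expand} then bounds it by $\Phi_{i-1}(\cD_{i-1})+2h$. In the second term $\Cov(\m V^T\beps|\m E^T\beps)\succeq s\m I$. With \eqref{had} we obtain
\[
\Phi_i(\cD)\le\Phi_{i-1}(\cD_{i-1})+2h+r\ln\frac{eB_i}{rs}.
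\]

Each entry added by the inner loop lowers $\Phi_i$ by $2\MI(\psi_{i,j};\m u_i|\cD)$, which is at least $\ln\lambda$ by \eqref{info}. Since $\Phi_0=0$ and $\Phi_n\ge0$,
\begin{equation}\label{count2}
\ln\lambda\sum_{i\le n}(|S_i|-r)\le2hn+r\sum_{i\le n}\ln\frac{eB_i}{rs}.
\end{equation}
Put $\gamma=r/(L-r)$ and $s=\gamma D/\tr\bOm$. For large $n$, the mean of $B_1,\ldots,B_n$ is at most $D+s\tr\bOm=(1+\gamma)D$. By \eqref{count2} and Jensen's inequality, the choice
\[
\lambda=\big[e^{1+2h/r}(1+1/\gamma)\tr\bOm/r\big]^{\gamma}
\]
uses at most $L$ entries on average. By \eqref{exit}, the average excess is at most $\lambda(1+\gamma)D$. We have proved the next result.

\begin{thm}\label{t2}
Let Assumption~\ref{a1} hold, $L>r$ and $\gamma=r/(L-r)$. For every $\bOm\succeq\m I$, with $h$ given by \eqref{hdef},
\[
\De(L)\le(1+\gamma)\Big[e^{1+2h/r}\Big(1+\frac1\gamma\Big)\frac{\tr\bOm}{r}\Big]^{\gamma}\Dl(r).
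\]
\end{thm}

If $\|\m F\|\le1$, then $\bOm=\m I$ gives $h=0$ and $\tr\bOm=M$. If $\m F$ is stable, as assumed in \cite{pdkf}, then $\bOm=\sum_{j\ge0}\m F^j(\m F^j)^T$ gives $h=0$.

\subsection{The Diffusion Recursion}
The count \eqref{count} remains valid when transmitted entries are fed back. Consider, with prescribed gains and convex weights,
\begin{align}
\bpsi_{k,i}&=(\m I-\m K_{k,i}\m H_k)\m F\hat{\m x}_{k,i-1}+\m K_{k,i}\m y_{k,i},\nonumber\\
\hat{\m x}_{k,i}&=c_{kk}\bpsi_{k,i}+\sum_{l\ne k}c_{lk}\hat\bpsi_{l,i},\qquad\hat{\m x}_{k,0}=\m 0.\label{diff}
\end{align}
Here $\hat\bpsi_{l,i}$ is the conditional mean of $\bpsi_{l,i}$ given the entries that node $l$ has broadcast so far. This is the PDKF recursion, except that missing entries are inferred instead of being copied from the receiver's own estimate. A circle marks the signals of full diffusion, where all entries are sent.

\begin{assumption}\label{a2}
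For all $k$ and $i$, $\|(\m I-\m K_{k,i}\m H_k)\m F\|\le\alpha<1$ and $1-c_{kk}\le\bar c$, with $g:=\alpha\bar c/(1-\alpha)<e^{-R/L}$. For each $l$ there are messages of entropy rate at most $R$, the first $i$ of which determine a vector $\m z_{l,i}$ with $\E\|\bpsi^\circ_{l,i}-\m z_{l,i}\|^2\le D$.
\end{assumption}

Let each node $l$ run Algorithm~\ref{alg} on $\bpsi_{l,i}$, with its own broadcasts as the only data, $A_i=\emptyset$ and $\lambda=e^{2R/L}$. Its tolerances are the mean squares of the entries of $\bpsi_{l,i}-\m z_{l,i}$. The schedules are deterministic, so the signals in \eqref{diff} are jointly Gaussian and \eqref{count} holds at each node.

Put $\varepsilon=\sqrt D/(e^{-R/L}-g)$. Suppose that every $\bpsi_{l,i}-\bpsi^\circ_{l,i}$ has root-mean-square (RMS) norm at most $g\varepsilon$, which is true for $i=1$. By \eqref{exit}, every $\bpsi_{l,i}-\hat\bpsi_{l,i}$ has RMS norm at most $e^{R/L}(\sqrt D+g\varepsilon)=\varepsilon$. The combined estimates then deviate from full diffusion by at most $(g+\bar c)\varepsilon$. The next intermediate estimates deviate by at most $\alpha(g+\bar c)\varepsilon=g\varepsilon$, which closes the induction.

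\begin{prop}\label{p1}
Under Assumptions~\ref{a1} and~\ref{a2}, recursion \eqref{diff} can be run with an average of at most $L$ entries per node so that, for all $k$ and $i$,
\[
\E\|\hat{\m x}_{k,i}-\hat{\m x}^\circ_{k,i}\|^2\le\frac{\bar c^{\,2}D}{(1-\alpha)^2(e^{-R/L}-g)^2}.
\]
\end{prop}

\section{Worst-Case Examples}
We now show that the bounds are sharp. The network consists of one sensor and a sink without measurements. In the example, an encoder can isolate each new piece of information, but each entry mixes that piece with older ones and with fresh noise. The difficulty is to control all schedules at once, including those that send in bursts or exploit the particular mixing matrices.

\subsection{The Model}
Fix $\delta\in(0,1/10)$, $\kappa>1$ and an integer $J\ge1/\delta$, and put
\begin{equation}\label{par}
\beta=\kappa\frac{1+\delta}{1-\delta}-(1-\delta),\quad
\Lambda=\sum_{1\le a\le\delta J}\frac{(1-\delta)^2}{3+\beta a},
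\end{equation}
and $q=e^\Lambda$. Since $\beta\ge\delta$,
\begin{equation}\label{Lam}
\Lambda=(1-\delta)^2\big(\ln J+O(1)\big)/\beta,
\end{equation}
where the implied constant depends only on $\delta$.

We use two published facts.
\begin{enumerate}[(F1)]
\item For $k\le W$, the singular values of a $k\times W$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt W$ with probability at least $1-2e^{-t^2/2}$ \cite[Thm.~II.13]{ds}.
\item Let $f$ be a function of independent Haar matrices in $SO(W)$, $W\ge3$, that is $\ell$-Lipschitz in their joint Frobenius norm. Then $\Pr(|f-\E f|\ge t)\le2e^{-c_0Wt^2/\ell^2}$ for an absolute constant $c_0>0$ \cite[Thm.~5.17]{meckes}.
\end{enumerate}
Choose $\eta=\eta(\delta)\in(0,\delta^2/64]$ with $\eta\ln(e/\eta)<c_0\delta/16$. Let $p$ be an integer, to be taken large after all other parameters are fixed, and set
\[
d=Jp,\qquad W=\lceil2\kappa/(\delta\eta)\rceil\,d .
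\]

Let $\m U_1,\ldots,\m U_J$ be $W\times d$ matrices with orthonormal columns. Split $\mathbb R^d$ into $J$ blocks of size $p$, and let $\bPi_j$ project on the first $j$ blocks. A \emph{batch} is the sequence of stages
\begin{equation}\label{batch}
\bphi_j=\m U_j\bPi_j\bzeta+\bnu_j,\qquad j=1,\ldots,J,
\end{equation}
where $\bzeta\sim\mathcal N(\m 0,\frac qp\m I)$ and $\bnu_j\sim\mathcal N(\m 0,\frac{\m I-\m U_j\m U_j^T}{W-d})$ are independent. Thus $\E\|\bnu_j\|^2=1$ and
\[
\bphi_j=\m U_j\m U_{j-1}^T\bphi_{j-1}+\m U_j(\bPi_j-\bPi_{j-1})\bzeta+\bnu_j ,
\]
where the first term is absent for $j=1$.

Start an independent batch at every iteration, and stack the current stages of the $J$ active batches. This gives a time-invariant recursion of dimension $M=JW$,
\begin{equation}\label{stream}
\bpsi_i=\m F\bpsi_{i-1}+\m w_i,\qquad\|\m F\|\le1,\quad\m F^J=\m 0,
\end{equation}
with independent $\m w_i\sim\mathcal N(\m 0,\bSig)$. Taking $\bpsi_0=\m 0$ affects only the finitely many batches started before time $1$.

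The process \eqref{stream} is a Kalman estimate. For any $\tau>0$ take $\m P_0=\tau\m I$, $\m Q=\bSig+\tau(\m I-\m F\m F^T)$, and a sensor with unit noise covariance and $\m H^T\m H=\tau^{-1}\m I-(\tau\m I+\bSig)^{-1}$. Its predicted and filtered error covariances are $\tau\m I+\bSig$ and $\tau\m I$ at all times, so its estimate obeys \eqref{stream}.

At each iteration $d$ new coordinates of the vectors $\bzeta$ appear, and the sensor can read them from $\m U_j^T\bphi_j$. Sending them leaves only the $\bnu_j$ unknown, so
\begin{equation}\label{lin}
\Dl(d)\le J .
\end{equation}
Rounding them to a grid of step $2\sqrt{\delta/d}$ adds at most $\delta$ to the error of each stage. Each rounded coordinate has entropy at most $\frac12\ln(qJ/\delta)+C_0$, with $C_0$ absolute. Hence
\begin{equation}\label{cod}
\Dc(R)\le(1+\delta)J\ \text{ if }\ R\ge d\big[\tfrac12\ln(qJ/\delta)+C_0\big].
\end{equation}

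\subsection{Error Within One Batch}
Let $S_1,\ldots,S_J$ be the entries selected from the stages of one batch, and put $k_j=|S_j|$. Call the selection \emph{light} if $\sum_jk_j\le\eta W$. For $1\le a\le i\le J$ define
\[
w_{i,a}(\theta)=\frac\theta q+\frac1p\sum_{j=i-a+1}^ik_j-(1-\delta)(a-1).
\]
Let $\theta_i$ be the least $\theta\ge1$ for which all $w_{i,a}(\theta)$ are positive and
\begin{equation}\label{fix}
\ln\theta\ge(1-\delta)\sum_{a=1}^i\frac1{w_{i,a}(\theta)}.
\end{equation}
It exists because these $\theta$ form a nonempty closed half-line. We show that the error at stage $i$ is at least $(1-2\delta)\theta_i$. In this subsection, limits and $O(\cdot)$ refer to $p\to\infty$ and are uniform over light selections.

\emph{Step 1: Gaussian rows.} Fix $i$ and work in the first $i$ blocks. For each $j\le i$ take $k_j$ independent vectors $\m g\sim\mathcal N(\m 0,\bPi_j)$, and let
\[
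\m P=\Big(\frac pq\m I+\sum_{\m g}\m g\m g^T\Big)^{-1}.
\]
We use the leave-one-out method of random matrix theory \cite{sb}. Let $\m N_a$ project on block $i-a+1$, and put
\[
t_a=\tr\m N_a\m P,\quad Y_a=1+\sum_{b\ge a}t_b,\quad\kappa_a=k_{i-a+1}/p .
\]
Let $\m P_{\m g}$ be $\m P$ with the term of $\m g$ left out. Multiply $\m I=\frac pq\m P+\sum\m P\m g\m g^T$ by $\m N_a$ and take traces. The Sherman--Morrison formula gives
\begin{equation}\label{loo}
p=\frac pq\,t_a+\sum_{\m g}\frac{\m g^T\m N_a\m P_{\m g}\m g}{1+\m g^T\m P_{\m g}\m g}.
\end{equation}
The matrix $\m P_{\m g}$ is independent of $\m g$ and has norm at most $q/p$. So both quadratic forms have conditional variance $O(1/p)$. Also $\m P_{\m g}-\m P$ has rank at most one and norm at most $q/p$.

Consequently, for a vector of stage $i-b+1$, the summand in \eqref{loo} is zero if $b>a$. If $b\le a$, it equals $t_a/Y_b$ up to an error of mean absolute value $O(p^{-1/2})$. There are $O(p)$ vectors. Therefore, with probability tending to one, for all $a\le i$,
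\begin{equation}\label{tz}
t_aZ_a\ge1-\delta,\qquad Z_a:=\frac1q+\sum_{b\le a}\frac{\kappa_b}{Y_b}.
\end{equation}

We have $Y_1Z_1=Y_1/q+\kappa_1$, and on the event \eqref{tz},
\begin{align*}
Y_{a+1}Z_{a+1}&=(Y_a-t_a)Z_a+\kappa_{a+1}\\
&\le Y_aZ_a-(1-\delta)+\kappa_{a+1}.
\end{align*}
Thus $0<Y_aZ_a\le w_{i,a}(Y_1)$, and
\[
\ln\frac{Y_a}{Y_{a+1}}\ge\frac{t_a}{Y_a}\ge\frac{1-\delta}{w_{i,a}(Y_1)} .
\]
Summing over $a$, with $Y_{i+1}=1$, shows that $Y_1$ satisfies \eqref{fix}. Hence $\tr\m P\ge\theta_i-1$ with probability tending to one.

\emph{Step 2: One selection.} Let the $\m U_j$ be the first $d$ columns of independent Haar matrices in $SO(W)$. Let $\m A$ stack the matrices $(\m U_j)_{S_j}\bPi_j$, $j\le i$, restricted to the first $i$ blocks. Put
\[
c=\frac W{1-\delta},\quad\m X=\Big(\frac pq\m I+c\m A^T\m A\Big)^{-1},\quad f=\tr\m X .
\]
The rows $S_j$ of a Haar matrix have the law of $(\bGa\bGa^T)^{-1/2}\bGa$, where $\bGa$ is $k_j\times W$ standard Gaussian. By (F1) with $t=\sqrt{\eta W}$, we have $\bGa\bGa^T\succeq(1-\delta)W\m I$ with probability tending to one. Under this coupling $c\m A^T\m A\preceq(1-\delta)^{-2}\sum\m g\m g^T$. So Step 1 gives, with probability tending to one,
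\begin{equation}\label{one}
f\ge(1-\delta)^2(\theta_i-1).
\end{equation}

\emph{Step 3: All selections.} The gradient of $f$ with respect to $\m A$ is $-2c\m A\m X^2$. Since $c\m A^T\m A\preceq\m X^{-1}$, its squared Frobenius norm is at most
\[
4c\tr\m X^3\le4cd(q/p)^3=O(1/p).
\]
By (F2), $\Pr(|f-\E f|\ge\delta/2)\le2e^{-c_1p^2}$, with $c_1>0$ independent of $p$ and of the selection. Comparing with \eqref{one} gives $\E f\ge(1-\delta)^2(\theta_i-1)-\delta/2$ for large $p$. There are only $J2^{JW}=e^{O(p)}$ pairs of a stage and a selection. Hence, with probability tending to one,
\begin{equation}\label{all}
f\ge(1-\delta)^2(\theta_i-1)-\delta
\end{equation}
for all stages and all light selections simultaneously.

We also need
\begin{equation}\label{rip}
\|(\m U_j)_S\|^2\le\delta\quad\text{for all $j$ and all }|S|\le\eta W.
\end{equation}
For one set $S$, the representation in Step 2, (F1) and $d\le\eta W$ give $\|(\m U_j)_S\|\le4\sqrt\eta\le\sqrt\delta/2$ with probability tending to one. This norm is $1$-Lipschitz. By (F2) with $t=\sqrt\delta/4$, it exceeds $\sqrt\delta$ with probability at most $2e^{-c_0\delta W/16}$ for large $p$. There are at most $J(e/\eta)^{\eta W}$ pairs $(j,S)$, so our choice of $\eta$ makes the union bound tend to zero. We now fix a large $p$ and matrices $\m U_j$ that satisfy \eqref{all} and \eqref{rip}.

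\emph{Step 4: The estimation error.} The two terms of \eqref{batch} lie in orthogonal subspaces, so their errors add. By \eqref{rip}, $(\bnu_j)_{S_j}$ has covariance at least $c^{-1}\m I$. The mean-square error in $\bPi_i\bzeta$ is therefore at least $f$.

Even if $\bzeta$ is revealed, $\bnu_i$ is an isotropic Gaussian vector of dimension $W-d$ seen through at most $\eta W$ linear functions. Its error is at least $1-\eta/(1-\eta)\ge1-\delta$. Adding this to \eqref{all} gives the following.

\begin{lem}\label{l1}
For large $p$ there are matrices $\m U_1,\ldots,\m U_J$ such that, for every light selection and every $i\le J$, any estimate of $\bphi_i$ from the entries selected up to stage $i$ has mean-square error at least $(1-2\delta)\theta_i$.
\end{lem}

\subsection{Average Error}
Take any schedule for \eqref{stream}, possibly random, with at most $L=\kappa d$ entries on average. Pick uniformly one of the $n-J+1$ batches that lie within the first $n$ iterations. For large $n$, its expected number of selected entries is at most $(1+\delta)\kappa d$. Since $\eta W\ge2\kappa d/\delta$, Markov's inequality shows that its selection is light with probability at least $1-\delta$. Conditioning on lightness does not increase the expected number.

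Let $\bar\theta$ be the mean of $\theta_i$ under this conditional law, with $i$ uniform on $\{1,\ldots,J\}$. Batches are independent, so entries of one are of no help for another. By Lemma~\ref{l1}, the expected total error of the chosen batch is at least $(1-3\delta)J\bar\theta$.

We claim that $\bar\theta\ge q$. Suppose that $\bar\theta<q$, and fix $a\le\delta J$. The range $a\le i\le J$ contains at least $(1-\delta)J$ stages, and each $k_j$ occurs in at most $a$ of the corresponding $w_{i,a}$. So the mean of $w_{i,a}(\theta_i)$ over this range and over the selection is at most
\[
\frac{1+(1+\delta)\kappa a}{1-\delta}-(1-\delta)(a-1)\le3+\beta a .
\]
Average \eqref{fix}, and apply Jensen's inequality to the logarithm and to the reciprocals. By \eqref{par} this gives $\ln\bar\theta\ge\Lambda=\ln q$, a contradiction. Letting $n\to\infty$, we conclude that
\begin{equation}\label{low}
\De(\kappa d)\ge(1-3\delta)Je^{\Lambda}.
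\end{equation}

\subsection{Choice of Parameters}
\emph{Coded strategies.} Given $u>0$, take $\kappa=(1+\delta)(\ln J)/u$, $L=\kappa d$ and $R=uL/2$. By \eqref{Lam}, $\Lambda\to u(1-\delta)^3/(1+\delta)^2$ as $J\to\infty$. In particular $q$ stays bounded, so $R=\frac12(1+\delta)d\ln J$ meets the condition in \eqref{cod} for large $J$. The quotient of the bounds \eqref{low} and \eqref{cod} is $(1-3\delta)e^\Lambda/(1+\delta)$. It tends to $e^u$ as $J\to\infty$ and then $\delta\to0$.

\emph{Linear strategies.} Let $\rho(\mu,\kappa)$ be the least constant such that $\De(\kappa r)\le\rho\,\Dl(r)$ for all $r$, all networks and all models satisfying Assumption~\ref{a1} with $\|\m F\|\le1$ and $r\le M\le\mu r$. Fix $\epsilon>0$, and let $\mu\to\infty$ with $1+\epsilon\le\kappa\le(\ln\mu)/\epsilon$. Theorem~\ref{t2} with $\bOm=\m I$ gives
\[
\ln\rho(\mu,\kappa)\le\frac{\ln\mu+\ln\kappa+2}{\kappa-1}.
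\]
For the converse take $r=d$ and $J=\lfloor\mu/\lceil2\kappa/(\delta\eta)\rceil\rfloor$. Then $M\le\mu r$ and $\ln J=\ln\mu-O(\ln\ln\mu)$. By \eqref{lin} and \eqref{low}, $\ln\rho\ge\Lambda+\ln(1-3\delta)$. In our range, $\beta/(\kappa-1)\to1$ uniformly as $\delta\to0$, and $(\ln\mu)/(\kappa-1)\ge\epsilon$. By \eqref{Lam}, the ratio of the lower bound to the upper bound therefore tends to one as $\mu\to\infty$ and then $\delta\to0$.

The results of this section can be stated as follows.

\begin{thm}\label{t3}
\begin{enumerate}[(i)]
\item For every $u>0$ and $\lambda<e^u$, there are $R,L$ with $2R/L=u$ and a model for which $\De(L)>\lambda\Dc(R)$.
\item For every $\epsilon>0$, as $\mu\to\infty$ and uniformly over $1+\epsilon\le\kappa\le(\ln\mu)/\epsilon$,
\[
\ln\rho(\mu,\kappa)=(1+o(1))\frac{\ln\mu}{\kappa-1}.
\]
\end{enumerate}
Both lower bounds hold for two-node networks with stable time-invariant models, against all data-independent schedules, deterministic or random.
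\end{thm}

By (ii), keeping the loss below a fixed factor $\lambda>1$ takes $(1+o(1))\,r\ln(M/r)/\ln\lambda$ entries in the worst case. The MSD under unlimited communication is $\tau M$ in our examples, and $\tau$ is arbitrary. So the lower bounds also apply to the total MSD.

\section{Conclusion}
We determined the worst-case cost of the message format on which partial diffusion rests, for Gaussian models, one receiver and an average budget. Against coded messages, entries lose the factor $e^{2R/L}$, independently of the dimension, the dynamics and the network. Against linear messages for nonexpansive systems, the loss grows as a power of $M/r$ with exponent $r/(L-r)$, an effect absent from the static problem. We have not determined the sharp constants for small budgets, for a hard limit at every iteration, or for many simultaneous receivers. We also do not claim that the dependence on $h$ in Theorem~\ref{t2} is sharp.

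\end{document}
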